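# A TWO-THIRDS LAW FOR THE QUADRATIC PENALTY PATH OF GAUSSIAN ℓ∞ PROBLEMS WITH A PLANTED SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.**

The quadratic penalty path of an ℓ∞ problem is piecewise linear, so its distance from the solution is $O(t)$ as the penalty parameter $t$ tends to zero. We show that on large random problems a different law governs nearly all scales of $t$. The problems have an $m\times n$ Gaussian matrix with $m/n$ tending to a finite limit above one, a planted nondegenerate solution of value one, and independent slacks with positive density at zero. The threshold below which the penalty method is exact has order $n^{-1/2}$, and its limit distribution is found. Uniformly for $n^{-1/2}(\log n)^{3/2}\ll t\ll n$, the error is asymptotic to $K(t/n)^{2/3}$ with an explicit constant $K$. Sharp asymptotics are also obtained for the multipliers, the dual bound and the number of misidentified equations. Finally, the set of $\varepsilon$-optimal points has radius of order $\varepsilon^{1/3}$ for $(\log n/n)^3\ll\varepsilon\ll1$.

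*AMS subject classification:* 65K05, 90C05, 90C31, 60D05.

*Key words:* ℓ∞ optimization, quadratic penalty functions, rate of convergence, random linear programs, Kac–Rice formula.

## 1 Introduction.

This paper determines, for a class of large random instances, how fast the quadratic penalty method approaches the solution $x^*$ of the problem

$$[\ell_\infty]\qquad \min_{x\in\mathbb R^n}\|Ax-b\|_\infty ,$$

where $A\in\mathbb R^{m\times n}$ has rows $a_i^T$. With $r=Ax-b$, Pınar and Elhedhli [13] minimize

$$[\mathrm{PEN}]\qquad F(x,y,t)=ty+\tfrac12\sum_{i=1}^m\big[(r_i-y)_+^2+(-r_i-y)_+^2\big]$$

for decreasing values of $t$. The minimizers $(x_t,y_t)$ form a piecewise linear path. Below a threshold $t_0$, one linear extrapolation along the path gives the exact solution. The usefulness of the method therefore depends on the size of $t_0$ and on what happens before $t_0$ is reached. The experiments in [13], on random problems with a planted solution, were favorable, but neither question was analyzed for those problems.

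The existence of a threshold goes back to Mangasarian and Meyer [10], and the path of a general linear program was described by Pınar [12]. More recently, González-Sanz and Nutz [7] characterized the threshold for a given polytope and bounded the slope of the suboptimality. Friedlander, Kubal, Plan and Scott [6] bounded the probability of exact regularization for a fixed polytope and a Gaussian cost vector. Convex programs with Gaussian matrices have been studied through Gordon's inequality [8] by Stojnic [17] and by Thrampoulidis, Oymak and Hassibi [18], and through message passing by Donoho and Montanari [5]. In their usual form these techniques have fluctuations corresponding to at least $\sqrt n$ active constraints, which is too coarse for the last part of the path.

We take the problem generator of [13] with Gaussian instead of uniform matrix entries; see (G1)–(G4) below. Planted models of a similar kind were studied by Todd [19]. The optimal value is one, and about $\rho ns$ nonextremal equations have slack below $s$ when $s$ is small. Under these assumptions we obtain three results, which to our knowledge are new.

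1. The variable $\sqrt n\,t_0$ has an explicit limit distribution (Theorem 3.1).

2. Uniformly for $n^{-1/2}(\log n)^{3/2}\ll t\ll n$, in probability,
$$\|x_t-x^*\|_2\sim K\Big(\frac tn\Big)^{2/3},\qquad K=\Big(\frac{3\pi(\pi-2)\sqrt{2\pi}}{8\rho}\Big)^{1/3}.\tag{1.1}$$
The number of misidentified equations is determined on the same range, where it runs from slightly more than $\log n$ to $o(n)$ (Theorem 4.3). Linear extrapolation does not improve the exponent on average (Corollary 4.4).

3. At distance $\delta$ from $x^*$, where $\log n/n\ll\delta\ll1$, the least increase of $\|Ax-b\|_\infty$ has order $\delta^3$ (Theorem 5.1). This is the exponent that Aldous and Percus [1] found, by heuristic and numerical arguments, for near-optimal random matchings and tours.

The second result is the main one. Its proof bounds the expected length of the part of the path on which (1.1) fails, by an argument of Kac–Rice type [4]. Such arguments have been applied to empirical risk minimization in [3, 9], on the exponential scale. Here only a polynomial factor is lost, and an exact equation for the number of active constraints is retained. That equation plays the role of the face dimension in conic integral geometry [2], and it gives the finer resolution.

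Section 2 describes the problems and their paths. The threshold is treated in Section 3, the path above the threshold in Section 4, and the nearly optimal points in Section 5.

## 2 The random problem and its penalty path.

We write $\|\cdot\|$ for the Euclidean and the spectral norm. The letters $c,C$ denote positive constants that depend only on the fixed parameters of the model and may change from line to line. An event is *negligible* if its probability decreases faster than every power of $n$.

### 2.1 The problem generator.

Let $R=\{1,\dots,n+1\}$ and $N=\{n+2,\dots,m\}$. The following assumptions hold throughout.

* **(G1)** The entries of $A$ are independent standard normal variables, and $|N|/n\to\alpha\in(0,\infty)$.
* **(G2)** The vector $w^*$ is supported on $R$ and satisfies $A^Tw^*=0$ and $\|w^*\|_1=1$. Its overall sign is chosen by a fair coin. For $i\in R$, $r_i^*=\operatorname{sign}w_i^*$.
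* **(G3)** The $r_i^*$, $i\in N$, are drawn from a fixed law on $(-1,1)$, independently of each other and of everything else. The slacks $\sigma_i=1-|r_i^*|$ satisfy $\alpha\Pr(\sigma_i\le s)/s\to\rho\in(0,\infty)$ as $s\downarrow0$.
* **(G4)** $b=Ax^*-r^*$ for some $x^*\in\mathbb R^n$.

For uniformly distributed residuals, $\rho=\alpha$. Almost surely any $n$ rows of $A$ are linearly independent. Hence $x^*$ is the unique solution of $[\ell_\infty]$, the optimal value is one, and $w^*$ is the multiplier vector.

In the proofs we translate so that $x^*=0$, and we change the signs of equations so that $r^*\ge0$ and $w^*\ge0$. Put

$$u^*=nw^*,\qquad \mu=\|u^*\|^2/n,\qquad W=(u^*)^\perp\subset\mathbb R^m,\qquad f=u^*-\mu\mathbf 1_R .$$

Then $f\in W$ and $\|f\|^2=n\mu(\mu-1)+\mu^2$. Let $d$ be the solution of $A_Rd=f_R$. Let $\Pr_0$, with expectation $E_0$, be the law under which the columns of $A$ are independent standard normal vectors of $W$.

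LEMMA 2.1. *Given $(u^*,r^*)$, the law of $A$ is equivalent to $\Pr_0$, and every event $\mathcal A$ satisfies*

$$\Pr(\mathcal A\mid u^*,r^*)^2\le2\sqrt n\,\Pr\nolimits_0(\mathcal A).\tag{2.1}$$

*Under the conditional law, $\|f\|^2/\|d\|^2$ is distributed as $\chi_2^2$ and $\|A^Tf\|^2/\|f\|^2$ as $\chi^2_{n+1}$.*

PROOF. Write $A_R=U\Sigma^{1/2}$. Here $U$ is a uniformly distributed orthonormal frame, and $\Sigma$ is an independent Wishart matrix with $n+1$ degrees of freedom [11]. Conditioning on $w^*$ makes $U$ a uniform frame of $W\cap\mathbb R^R$ and does not affect $\Sigma$. The two chi-square laws are then the standard laws of quadratic forms in $\Sigma^{-1}$ and $\Sigma$.

Under $\Pr_0$ the same description holds with $n$ degrees of freedom, and $A_N$ has the same law in both cases. The likelihood ratio is thus proportional to $(\det\Sigma)^{1/2}$. Under $\Pr_0$ this is a product of independent variables $\chi_1,\dots,\chi_n$. Since $E\chi_j\,E\chi_{j+1}=j$, the second moment of the ratio is

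$$\frac{n!}{\prod_{j\le n}(E\chi_j)^2}=\frac{E\chi_{n+1}}{E\chi_1}\le2\sqrt n .$$

The Cauchy–Schwarz inequality gives (2.1). □

Let $N_\sigma(s)=\#\{i\in N:\sigma_i\le s\}$, $N_u(s)=\#\{i\in R:u_i^*\le s\}$ and $s_n=\log n/n$. The entries of $u_R^*$ are distributed as absolute values of independent normal variables, scaled to have sum $n$. By the law of large numbers and the ratio limit theorem for empirical distribution functions [20], the following hold with probability tending to one:

$$\mu\to\pi/2,\qquad \min_R u_i^*\ge n^{-2},\qquad\min_N\sigma_i\ge n^{-2},\tag{2.2}$$

$$\begin{gathered}cn\min(s,1)\le N_\sigma(s),\,N_u(s)\le Cns\quad(s\ge s_n),\\ N_\sigma(s)\sim\rho ns,\qquad N_u(s)\sim\tfrac2\pi ns\quad(s_n\le s\to0).\end{gathered}\tag{2.3}$$

Whenever we work under $\Pr_0$, the pair $(u^*,r^*)$ is fixed and satisfies (2.2) and (2.3).

Let $s_{\min}$ denote the least singular value. Standard estimates [15], Lemma 2.1 and the identity $A^Tf=-\mu A^T\mathbf 1_R$ show that, with probability tending to one,

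$$c\sqrt n\le s_{\min}(A)\le\|A\|\le C\sqrt n,\qquad s_{\min}(A_R)\ge1/n,\qquad\|A^T\mathbf 1_R\|\ge cn.\tag{2.4}$$

### 2.2 Properties of the minimizers.

Put $\eta=1-y$. At a minimizer, $F\le F(0,1,t)=t$, so $\eta\ge0$. Since $\langle w^*,r\rangle=1$ for every $x$, we also have $F\ge ty+\eta^2/(2\|w^*\|^2)$. Therefore $\eta\le2\mu t/n$. Only values $t=o(n)$ will be considered, so we may assume $y_t>0$.

Define $\operatorname{soft}(r,y)_i=\operatorname{sign}(r_i)(|r_i|-y)_+$. With $q=\operatorname{soft}(r^*+Ax,y)$, the conditions for a minimizer are

$$A^Tq=0,\qquad\|q\|_1=t.\tag{2.5}$$

The multiplier estimate is $w_t=q/t$, and $-b^Tw_t$ is a lower bound on the optimal value. Let $S=S_t$ be the support of $q$, and let $\varsigma=\operatorname{sign}q_S$.

By (2.5), $|S|>n$ and $\varsigma$ is not in the range of $A_S$. Thus $[A_S,\varsigma]$ has full column rank. It follows that the minimizer is unique, and that the path is continuous with finitely many linear pieces [13, Section 2].

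A *tie* is an index with $|r_i|=y$. Almost surely, ties occur at only finitely many points of the path with $x_t\ne0$. To see this, fix $r^*$, $S$, $\varsigma$ and a rational $t$, before the sign changes are made. The solution of the linear equations (2.5) depends only on $A_S$. If $x\neq0$, a row outside $S$ is therefore tied with probability zero. There are only finitely many choices of $r_R^*$, $S$ and $\varsigma$.

We shall also need points that are not minimizers. A *state* is a triple $(\delta,h,y)$ with $\delta>0$, $h\in W$, $y>0$ and $q=\operatorname{soft}(r,y)\ne0$, where $r=r^*+h$. The state of a point $(x,y)$ is $(\|x\|,Ax,y)$. For any state define $S$ and $\eta$ as above, and put

$$\tau=\frac{\|q\|_1}n,\qquad u=\frac q\tau,\qquad\kappa=\frac{\langle u,u^*\rangle}{\|u^*\|^2},\qquad v=u-\kappa u^*,\qquad\beta=\frac{\|v\|}{\sqrt n},$$

$$k_+=|S\setminus R|,\qquad k_-=|R\setminus S|,\qquad p_i=y-r_i+q_i\in[0,2y],$$

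$$P=\sum_{i\in R}u_i^*p_i\ge0,\qquad D=\sum_{i=1}^m(|u_i|-r_i^*u_i)\ge0 .$$

We call $(\delta,\beta,\kappa,y,\tau)$ the *parameters* of the state. Direct substitution gives

$$\langle h,u\rangle=\tau\|u\|^2+D-n\eta,\qquad0=\langle h,u^*\rangle=\tau\langle u,u^*\rangle-P-n\eta.\tag{2.6}$$

On subtracting, we obtain

$$\langle h,u\rangle=P+D+\tau n\beta^2-\tau\kappa(1-\kappa)n\mu.\tag{2.7}$$

On the path, $\tau=t/n$, $u=nw_t$, $\langle h,u\rangle=0$ and $D/n=1+b^Tw_t$.

## 3 The termination threshold.

If $w_t=w^*$, then $A_Rx=\tau u_R^*-\eta\mathbf 1$, which forces $x=\tau d$ and $\eta=\tau\mu$. Conversely, this point is a minimizer with $w_t=w^*$ if

$$|r_i^*+\tau a_i^Td|\le1-\tau\mu\qquad\text{for all }i\in N.\tag{3.1}$$

These inequalities hold on an interval $0\le t\le t_0$. Its endpoint is the threshold at or below which the method of [13] can terminate.

THEOREM 3.1. *Under (G1)–(G4), for every $T>0$,*

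$$\lim_{n\to\infty}\Pr(\sqrt n\,t_0>T)=\int_0^\infty z\exp\Big(-\frac{z^2}2-\frac{\rho T}{z}\sqrt{\frac{\pi-2}8}\Big)\,dz .$$

PROOF. Let $\tau=Tn^{-3/2}$. By Lemma 2.1, $Z=\|f\|/\|d\|$ has density $z\exp(-z^2/2)$. By (2.2),

$$n\tau\|d\|=(1+o(1))\,\frac{T\sqrt{\pi(\pi-2)}}{2Z},\qquad n\tau\mu\to0$$

in probability. Given $A_R$, the inequalities (3.1) are independent, and $a_i^Td=\|d\|g_i$ with $g_i$ standard normal. A failure on the negative side has probability $o(1/n)$. A failure on the positive side means $\sigma_i<\tau\mu+\tau\|d\|g_i$. By (G3) and dominated convergence, this has probability

$$(1+o(1))\,\frac\rho\alpha\,\frac{\tau\|d\|}{\sqrt{2\pi}} .$$

The conditional probability of (3.1) is therefore $\exp(-\rho n\tau\|d\|/\sqrt{2\pi})+o(1)$. Taking expectations gives the stated limit, which is continuous in $T$. □

It is suggested in [13, Section 5.3] that $t$ must be lowered to about the smallest nonzero slack. For the present problems that slack has order $1/n$, so the threshold is larger by a factor of order $\sqrt n$.

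For the study of larger $t$, fix sequences $t_-\le t_+$ with

$$\sqrt n\,t_-/(\log n)^{3/2}\to\infty,\qquad t_+/n\to0.\tag{3.2}$$

We first record some crude bounds.

LEMMA 3.2. *With probability tending to one, every point of the path with $t_-\le t\le2t_+$ satisfies*

$$\begin{gathered}c\tau<\eta<C\tau,\qquad c\tau<\delta<C,\qquad\|h\|<C\sqrt n\,\delta,\\ c<\kappa<1,\qquad n^{-12}<\beta<C,\qquad D>n^{-11}.\end{gathered}\tag{3.3}$$

PROOF. We may assume (2.2)–(2.4) and $t_-\ge2t_0$. By (2.6),

$$n^2/m\le\|u\|^2\le n\eta/\tau\le\langle u,u^*\rangle .$$

Hence $\|u\|\le\|u^*\|$. This gives the bounds on $\eta$, as well as $c<\kappa\le1$ and $\beta<C$. Also $\|r\|\le\sqrt m+\tau\|u\|$, so (2.4) gives $\delta<C$ and the bound on $\|h\|$.

The vector $q^0=\operatorname{soft}(r^*,y)$ equals $\eta$ on $R$, and $\|q_N^0\|\le\eta N_\sigma(\eta)^{1/2}=o(\eta\sqrt n)$. Thus

$$c\eta n\le\|A^Tq^0\|=\|A^T(q^0-q)\|\le\|A\|^2\delta,$$

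which yields $\delta>c\tau$.

Since $(1-\kappa)n\le\|v\|_1$, we have $\|u-u^*\|\le C\|v\|$. Suppose that $D<n^{-10}$. Then $\|u_N\|_1\le n^{-8}$ by (2.2). The equation $A_R^Tv_R=-A_N^Tu_N$ and (2.4) give $\|u-u^*\|\le Cn^{-6}$.

In particular $u_R>0$. Hence $A_Rx=\tau u_R-\eta\mathbf 1$ and $n\eta=\tau\langle u,u^*\rangle$. It follows that $\|A(x-\tau d)\|+|\eta-\tau\mu|\le n^{-4}$.

On the other hand, one of the inequalities (3.1) is tight at $t_0$. By convexity it is violated by at least $\sigma_i\ge n^{-2}$ when $t\ge2t_0$. For this $i\in N$ we get $\tau|u_i|\ge n^{-2}/2$, a contradiction.

Thus $D\ge n^{-10}$, and (2.7) gives $\kappa<1$. Finally, $D=\langle r^*,u^*-u\rangle\le Cn\beta$ gives the lower bound on $\beta$. □

## 4 Behavior of the minimizers above the threshold.

A state is *admissible* if it has no ties and satisfies (3.3), $|S|>n$ and $t_-/2<n\tau<3t_+$. The admissible states form an open set. We write $\ell=\tau^{2/3}$. By (3.2), $\ell\to0$ and $n\ell/\log n\to\infty$, uniformly over admissible states.

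### 4.1 A model with independent coordinates.

Fix the parameters $(\delta,\beta,\kappa,y,\tau)$ of an admissible state, and let $\lambda=\delta/\beta$. For a standard normal vector $g\in\mathbb R^m$ put

$$\omega=r^*+\lambda\kappa u^*+\delta g,\qquad u=\frac{\operatorname{soft}(\omega,y)}{\tau+\lambda},\qquad r=\omega-\lambda u.\tag{4.1}$$

Equivalently,

$$\tau u=\operatorname{soft}(r,y),\qquad g=\frac{r-r^*}\delta+\frac{u-\kappa u^*}\beta.\tag{4.2}$$

Define $S,k_\pm,p_i,P,D$ from $(r,y,u)$ as before. Mark each index independently with probability $\tau/(\tau+\lambda)$, and let $J$ be the number of marked indices in $S$. We call this the *independent model*.

Let $\mathcal E$ be the event that

$$J=k_+-k_-+2\tag{4.3}$$

and that each of the equations

$$\|u\|_1=n,\qquad\langle u,u^*\rangle=\kappa n\mu,\qquad P+D+\tau n\beta^2=\tau\kappa(1-\kappa)n\mu\tag{4.4}$$

holds to within $n^{-50}$.

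Let $\mathcal B$ be an open set of admissible states. A sample of the independent model is *near* $\mathcal B$ if some state of $\mathcal B$ has the same $S$, and has parameters and entries of $r$ and $u$ within $n^{-60}$ of those of the sample. Let $L(\mathcal B)$ be the length of the part of the path $(x_t,y_t)$ whose state lies in $\mathcal B$.

LEMMA 4.1. *With the supremum taken over the parameters of admissible states,*

$$E_0L(\mathcal B)\le n^C\sup\Pr(\mathcal E\text{ occurs and the sample is near }\mathcal B).$$

PROOF. *Step 1: an integral for the length.* Let $\Phi(x,y)=A^Tq$, and let $O$ be the open set of points whose state lies in $\mathcal B$. On $O$ the map $\Phi$ is locally affine. Its derivative is $[H,\,-A_S^T\varsigma]$, where $H=A_S^TA_S$ is nonsingular. The product of the singular values of this derivative is

$$\mathcal J=\det H\,\big(1+\|H^{-1}A_S^T\varsigma\|^2\big)^{1/2}\le\det H+m\operatorname{tr}\operatorname{adj}H .$$

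The path lies in the zero set of $\Phi$. Let $V_n(\epsilon)$ be the volume of an $n$-dimensional ball of radius $\epsilon$. The coarea formula and Fatou's lemma give

$$E_0L(\mathcal B)\le\liminf_{\epsilon\downarrow0}\frac1{V_n(\epsilon)}\int E_0\big[\mathbf 1_O\,\mathbf 1_{\{\|\Phi\|\le\epsilon\}}\,\mathcal J\big]\,dx\,dy .$$

Fix $x$ with $\|x\|=\delta$, and use an orthonormal basis of $\mathbb R^n$ that begins with $x/\delta$. Then $A=[h/\delta,A']$, where $h/\delta$ and the $n-1$ columns of $A'$ are independent standard normal vectors of $W$. In this basis

$$\Phi=\big(\tau\langle h,u\rangle/\delta,\ \tau A'^Tv\big).$$

Given $h$, the second component has density at most $(2\pi n\tau^2\beta^2)^{-(n-1)/2}$.

Given also $A'^Tv=0$, the columns of $A'_S$ are independent centered normal vectors with covariance at most $I$. By the Cauchy–Binet formula, any $j$ of them have expected Gram determinant at most $j!\binom{|S|}j$. Adding the column $h_S/\delta$ multiplies a Gram determinant by at most $\|h\|^2/\delta^2\le Cn$. Since $\operatorname{tr}\operatorname{adj}H$ is a sum of $n$ Gram determinants of order $n-1$, our bound on $\mathcal J$ has conditional expectation at most

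$$n^C\,(n-1)!\binom{|S|}{n-1}.$$

By continuity the same holds, uniformly on $\mathcal B$, for all sufficiently small values of $A'^Tv$.

We now integrate over the direction of $x$. We have $V_{n-1}(\epsilon)/V_n(\epsilon)\le C\sqrt n/\epsilon$, and Stirling's formula gives

$$\frac{2\pi^{n/2}}{\Gamma(n/2)}\,(2\pi n)^{-(n-1)/2}\,(n-1)!\le n^C\exp(-n/2).$$

With $\varphi=\langle h,u\rangle/y$, it follows that

$$E_0L(\mathcal B)\le n^C\liminf_{\epsilon\downarrow0}\frac1\epsilon\int_{\mathcal B}\mathbf 1_{\{|\varphi|\le n^C\epsilon\}}\,\Psi\;d\delta\,dh\,dy,\tag{4.5}$$

where

$$\Psi=(2\pi\delta^2)^{-m/2}\exp\Big(-\frac{\|h\|^2}{2\delta^2}-\frac{\|v\|^2}{2\beta^2}\Big)\binom{|S|}{n-1}\Big(\frac\lambda\tau\Big)^{n-1}.$$

*Step 2: removal of the limit.* Use $z=r/y\in\mathbb R^m$ in place of $(h,y)$. Then

$$y=\frac n{\langle z,u^*\rangle},\qquad dh\,dy=\frac{\|u^*\|}n\,y^{m+1}\,dz .$$

Write $z=z^0+\theta u$, where $z^0=z-\operatorname{soft}(z,1)$ and $\theta=\tau/y$. For each sign pattern, $dz$ is the product of $\theta^{|S|-1}d\theta$ and a measure on the pairs $(z^0,u)$.

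Consider a ray on which $\delta,z^0,u$ are fixed and $\theta$ varies. On it $S$ and $D$ are constant, and

$$\varphi=\langle z,u\rangle-(1-D/n)\langle z,u^*\rangle$$

is affine in $\theta$. By (2.6),

$$\tau\,\frac{\partial\varphi}{\partial\theta}=y\varphi-P-D+\tau\kappa\mu D .$$

For small $\epsilon$, the right side is at most $-D/2$ at every point that contributes to (4.5). The contributing points of a ray therefore lie in a $\theta$-interval of length at most $n^C\epsilon$.

Let $\zeta=n^{-C'}$, with $C'$ to be chosen large. Let $\mathcal B'$ be the set of states obtained from a state of $\mathcal B$ with $|\varphi|<\zeta$ by changing $\theta$ by less than $\zeta$. By (3.3), such a change alters the parameters, $r$, $\varphi$ and the logarithm of $\Psi y^{m+1}\theta^{|S|-1}$ by at most $n^C\zeta$, where $C$ does not depend on $C'$. Comparing the integrals ray by ray, we get

$$E_0L(\mathcal B)\le n^C\zeta^{-1}\int_{\mathcal B'}\Psi\,y^m\,d\delta\,dz .$$

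*Step 3: freezing the parameters.* Divide the range of the five parameters into $O(\zeta^{-5})$ cubes of side $\zeta$. For each cube that contains the parameters of a state of $\mathcal B'$, choose admissible parameters $(\bar\delta,\bar\beta,\bar\kappa,\bar y,\bar\tau)$ within $n^C\zeta$ of it.

Define $g$ by (4.2), using these parameters and the residual $\bar yz$. The map $z\mapsto g$ acts coordinatewise and is strictly increasing. It preserves $S$, and

$$dg=(\bar y/\bar\delta)^m\,(1+\bar\lambda/\bar\tau)^{|S|}\,dz .$$

On the part of $\mathcal B'$ belonging to the cube, $g$ differs from $h/\delta+v/\beta$ by at most $n^C\zeta$. Moreover $|\langle h,v\rangle|=y|\varphi|\le n^C\zeta$. For large $C'$ we therefore have

$$\Psi\,y^m\,dz\le2\,(2\pi)^{-m/2}\exp(-\|g\|^2/2)\,\binom{|S|}{n-1}\frac{(\bar\lambda/\bar\tau)^{n-1}}{(1+\bar\lambda/\bar\tau)^{|S|}}\;dg .$$

The product of the binomial coefficient and the last fraction is the probability, given $g$, that exactly $n-1$ indices of $S$ are unmarked. As $|S|=n+1+k_+-k_-$, this is the probability of (4.3).

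For large $C'$, the sample defined by $g$ is near $\mathcal B$. It satisfies (4.4) to the required accuracy, by the definitions of $u$ and $\kappa$ and by (2.7). Summation over the cubes completes the proof. □

### 4.2 Solution of the independent model.

LEMMA 4.2. *In the independent model, outside a negligible event, $\mathcal E$ implies*

$$\delta\sim K\ell,\qquad\beta\sim\frac{\pi\rho}2K\ell,\qquad k_\pm\sim\frac{\rho K}{\sqrt{2\pi}}\,n\ell,\qquad D\sim\frac{\pi^2(\pi-2)\rho}{16}\,n\tau^2.\tag{4.6}$$

*It also implies that $1-\kappa=O(\tau)$, and that only $o(n\ell)$ indices satisfy $\big||r_i|-y\big|<2n^{-4}$. All estimates are uniform in the parameters.*

PROOF. By (3.3), the errors $n^{-50}$ in (4.4) are too small to affect any estimate below, and we omit them.

*Step 1: a linear identity.* For $i\in R$, (4.1) reads

$$(\tau+\lambda)u_i=\eta+\lambda\kappa u_i^*+\delta g_i+p_i .$$

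Let $\nu=n/(n+1)$ and $\tilde u=u^*-\nu\mathbf 1_R$. Then $\tilde u\perp\mathbf 1_R$ and $\|\tilde u\|^2\sim(\pi/2-1)n$. Put

$$\Lambda=\|u\|_1-\sum_{i\in R}u_i\ge0,\qquad\Pi=\sum_{i\in R}p_i\ge0 .$$

Taking the inner product with $\tilde u$ and using the first two equations of (4.4), we find

$$(\tau+\lambda)\,\nu\,\big((1-\kappa)n-\Lambda\big)=\tau\kappa\|\tilde u\|^2-\delta\langle g,\tilde u\rangle-P+\nu\Pi.\tag{4.7}$$

*Step 2: concentration.* Assign the scale $s=\delta$ to the three sums $k_+$, $\Lambda/\beta$ and $D/(\delta\beta)$. Assign the scale $s=\beta$ to the three sums $k_-$, $\Pi/\delta$ and $P/(\delta\beta)$.

An index contributes to the first three only if $u_i\neq0$ and either $i\in N$ or $u_i<0$. In that case both $1-r_i^*\operatorname{sign}u_i$ and $\lambda|u_i|$ are at most

$$\eta+\delta|g_i|\le C\delta(1+|g_i|).$$

The number $1-r_i^*\operatorname{sign}u_i$ is then at least $\sigma_i$ on $N$ and equals $2$ on $R$. An index $i\in R$ contributes to the last three sums only if $\omega_i\le y$. In that case $u_i^*\le C\beta|g_i|$ and $p_i\le\delta|g_i|$.

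Each sum thus has the form $\sum_i\psi_i(g_i)$ with $0\le\psi_i(\gamma)\le C(1+\gamma^2)$. By (2.3), at most $Cn\max(s,s_n)(1+|\gamma|)$ of the functions $\psi_i$ are nonzero at a given point $\gamma$. Hence the mean of the sum and the quantity $\sum_iE[\psi_i^2\exp(c\psi_i)]$ are both at most $Cn\max(s,s_n)$.

Choose $\epsilon_n\to0$ so slowly that $\epsilon_n^2n\ell/\log n\to\infty$ uniformly. By Bernstein's inequality, outside a negligible event each sum is within $\epsilon_nn\max(s,\ell)$ of its mean. Outside another negligible event,

$$|\langle g,\tilde u\rangle|\le\epsilon_nn\tau^{1/3},\qquad J\le2m\tau/\lambda+\epsilon_nn\ell .$$

We assume these bounds and $\mathcal E$ from now on.

Three lower bounds on the means are also needed. An index $i\in R$ with $u_i^*\le\beta$ lies outside $S$ when $g_i$ falls in an interval of length $2y/\delta\ge c$ with right endpoint in $[-C,0]$. Therefore

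$$Ek_-\ge cn\beta\qquad\text{if }\beta\ge s_n .$$

Next suppose $\delta\ge c\ell$. By (2.3), at least $cn\delta$ indices of $N$ satisfy $c'\delta<\sigma_i\le\delta$, for a small constant $c'$. Each has $u_i\ge\delta/(\tau+\lambda)$ when $g_i\ge2$. By (3.3), $\tau\le C\delta\le C\lambda$, so $\delta/(\tau+\lambda)\ge c\beta$. Therefore

$$Ek_+\ge cn\delta,\qquad ED\ge cn\delta^2\beta\qquad\text{if }\delta\ge c\ell .$$

*Step 3: the lower bound on $\delta$.* By (4.3), $k_-\le k_++2$. Step 2 then gives $\beta\le C\max(\delta,\ell)$.

Suppose that $\delta\le\ell$. Then $P$, $D$ and $\tau n\beta^2$ are all at most $Cn\delta\beta\ell$. The last equation of (4.4) gives

$$\tau(1-\kappa)\le C\delta\beta\ell .$$

In (4.7), both $P$ and $\delta\langle g,\tilde u\rangle$ are $o(n\tau)$, while $\Lambda,\Pi\ge0$. Hence

$$1-\kappa\ge c\tau/\lambda=c\tau\beta/\delta .$$

Together these inequalities yield $\delta^2\ge c\tau^2/\ell=c\ell^2$. In all cases, then, $\delta\ge c\ell$ and $\beta\le C\delta$.

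*Step 4: the upper bound on $\delta$.* We now have $\lambda\ge c$, so $J=o(n\ell)$. By (4.3), $k_-\ge cn\delta$, and Step 2 forces $\beta\ge c\delta$. Consequently

$$c\le\lambda\le C,\qquad D\ge cn\delta^3,\qquad\Lambda+\Pi\le Cn\delta^2 .$$

From (4.4) and (4.7) we obtain

$$\delta^3\le C\tau(1-\kappa)\le C\tau\,(\tau+\delta\tau^{1/3}+\delta^2).$$

This implies $\delta\le C\ell$.

*Step 5: the constants.* Both $\delta$ and $\beta$ have order $\ell$. Thus $\Lambda$, $\Pi$, $P$ and $\delta\langle g,\tilde u\rangle$ are all $o(n\tau)$, and (4.7) gives

$$1-\kappa\sim(\pi/2-1)\,\tau\beta/\delta.\tag{4.8}$$

In particular $1-\kappa=O(\tau)$. Also $\eta/\delta\to0$.

The events $\omega_i<-y$ require $|g_i|\ge c/\ell$. They contribute $o(n\ell)$ to the means of the six sums. Apart from these events,

$$u_i=\frac{(\delta g_i+\eta-\sigma_i)_+}{\tau+\lambda}\quad(i\in N),\qquad p_i=(-\delta g_i-\eta-\lambda\kappa u_i^*)_+\quad(i\in R).$$

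To evaluate a mean, replace every $g_i$ by one standard normal variable $\gamma$, sum over $i$ by (2.3), and apply dominated convergence. Since $E\gamma_+=1/\sqrt{2\pi}$ and $E\gamma_+^3/6=1/(3\sqrt{2\pi})$, Step 2 gives

$$k_+\sim\frac{\rho n\delta}{\sqrt{2\pi}},\qquad k_-\sim\frac{2n\beta}{\pi\sqrt{2\pi}},\qquad D\sim\frac{\rho n\delta^2\beta}{3\sqrt{2\pi}},\qquad P\sim\frac{2n\delta\beta^2}{3\pi\sqrt{2\pi}} .$$

By (4.3), $k_+\sim k_-$. Hence $\beta\sim\pi\rho\delta/2$ and $P\sim D$. The term $\tau n\beta^2$ is $o(D)$. Inserting (4.8) in the last equation of (4.4), we get

$$\frac{2\rho\,\delta^2\beta}{3\sqrt{2\pi}}\sim\frac\pi2\Big(\frac\pi2-1\Big)\frac{\tau^2\beta}\delta .$$

This says that $\delta^3\sim K^3\tau^2$, and (4.6) follows.

Finally, $\tau\ge n^{-3/2}$. For parameters of the orders just found, $\big||r_i|-y\big|<2n^{-4}$ therefore implies $\big||\omega_i|-y\big|<Cn^{-5/2}$. These events are independent and have probability $O(n^{-3/2})$ each. It is negligible that more than $\epsilon_nn\ell$ of them occur. □

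### 4.3 The two-thirds law.

The two lemmas combine to give the main result.

THEOREM 4.3. *Assume (G1)–(G4), let $t_-$ and $t_+$ satisfy (3.2), and let $K$ be as in (1.1). With $\tau=t/n$,*

$$\|x_t-x^*\|\sim K\tau^{2/3},\qquad\sqrt n\,\|w_t-w^*\|\sim\frac{\pi\rho}2K\tau^{2/3},$$

$$|S_t\setminus R|\sim|R\setminus S_t|\sim\frac{\rho K}{\sqrt{2\pi}}\,n\tau^{2/3},\qquad1+b^Tw_t\sim\frac{\pi^2(\pi-2)\rho}{16}\,\tau^2 .$$

*In each relation, the supremum of the relative error over $t_-\le t\le t_+$ tends to zero in probability.*

PROOF. Fix $\epsilon\in(0,1/2)$. Call an admissible state *accurate* if it has the following three properties:

* each relation in (4.6) holds with relative error at most $\epsilon$;
* $1-\kappa\le\epsilon\ell$;
* at most $\epsilon n\ell$ indices satisfy $\big||r_i|-y\big|<n^{-4}$.

The set $\mathcal B$ of admissible states that are not accurate is open. By Lemmas 4.1 and 4.2, $E_0L(\mathcal B)$ decreases faster than every power of $n$. By Markov's inequality and (2.1), $L(\mathcal B)\le n^{-20}$ with probability tending to one. Assume this, together with (2.4) and the conclusion of Lemma 3.2. The path is then admissible on $[t_-,2t_+]$, apart from finitely many points.

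Let $t\in[t_-,t_+]$. The function $\|q\|_1$ has Lipschitz constant $Cn$ in $(x,y)$, so the arc from $t$ to $2t$ has length at least $n^{-2}$. It therefore contains a point with an accurate state within distance $2n^{-20}$ of $(x_t,y_t)$.

Between the two points, $\delta$, $\tau$, $y$, $r$, $u$ and $D$ change by less than $n^{-15}$. The set $S$ can change only at the indices counted in the third property, of which there are $O(\epsilon n\ell)$. Moreover,

$$n\|w_t-w^*\|^2=\beta^2+(1-\kappa)^2\mu,\qquad1+b^Tw_t=D/n .$$

All the asserted relations thus hold at $t$ with relative error at most $C\epsilon$. Since $\epsilon$ is arbitrary, the theorem follows. □

The algorithm of [13] forms the extrapolated point $\hat x_t=x_t-t\,dx_t/dt$, which equals $x^*$ below the threshold. Between breakpoints we have

$$\frac d{dt}\,\frac{x_t-x^*}t=-\frac{\hat x_t-x^*}{t^2}.$$

Integrate from $T$ to $2T$, use the triangle inequality, and apply Theorem 4.3 at both ends. This gives the following lower bound on a weighted mean of the extrapolation error.

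COROLLARY 4.4. *Under the assumptions of Theorem 4.3, in probability and uniformly for $t_-\le T\le t_+$,*

$$\int_T^{2T}\|\hat x_t-x^*\|\,\frac{2T}{t^2}\,dt\ \ge\ \big(2-2^{2/3}-o(1)\big)\,K\,(T/n)^{2/3}.$$

## 5 The set of nearly optimal points.

In Theorem 4.3 the error of the dual bound is proportional to the cube of the error of the solution. We now show that a cubic relation holds for the problem $[\ell_\infty]$ itself. Let

$$\Delta(\varepsilon)=\max\{\|x-x^*\|:\ \|Ax-b\|_\infty\le1+\varepsilon\}.$$

We use Gordon's inequality [8] in the form given in [18]. Let the matrix $G$ and the vectors $g,g'$ have independent standard normal entries. If $X$ and $\Xi$ are compact and $\psi$ is continuous, then

$$\Pr\Big(\min_{x\in X}\max_{\xi\in\Xi}\big[\xi^TGx+\psi(x,\xi)\big]<0\Big)\le2\Pr\Big(\min_{x\in X}\max_{\xi\in\Xi}\big[\|x\|g^T\xi+\|\xi\|g'^Tx+\psi(x,\xi)\big]\le0\Big).\tag{5.1}$$

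We also use Šidák's inequality [16]: a centered normal vector $\xi$ satisfies

$$\Pr(|\xi_i|\le c_i\text{ for all }i)\ge\prod_i\Pr(|\xi_i|\le c_i).$$

Its combination with Gaussian concentration is borrowed from discrepancy theory [14].

THEOREM 5.1. *Assume (G1)–(G4). There are constants $c,C>0$ such that, whenever $\varepsilon\to0$ and $n\varepsilon^{1/3}/\log n\to\infty$,*

$$\Pr\big(c\,\varepsilon^{1/3}\le\Delta(\varepsilon)\le C\varepsilon^{1/3}\big)\to1 .$$

PROOF. Let $\delta\to0$ with $n\delta/\log n\to\infty$, and let $\gamma>0$ be a small constant. It suffices to prove $\Delta(c\delta^3)<\delta$ and $\Delta(C\delta^3)\ge\gamma\delta$. By (2.1) we may work under $\Pr_0$ and discard negligible events, which we do without further comment.

*Upper bound.* Put $\varepsilon=\gamma^2\delta^3$. If $\Delta(\varepsilon)\ge\delta$, then by convexity some $\varepsilon$-optimal point has norm $\delta$. For this point, $h=Ax$ satisfies $h_i\le\varepsilon$ on $R$ and $\langle h,u^*\rangle=0$. The point therefore lies in

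$$X=\Big\{x:\ \|x\|=\delta,\ \sum_{i\in R}u_i^*|a_i^Tx|\le2n\varepsilon\Big\}.$$

This set depends only on $A_R$. We first bound its width.

Let $I=\{i\in R:u_i^*\le\gamma\delta\}$ and $k=|I|\sim2\gamma n\delta/\pi$. The vectors of $W$ supported on $R\setminus I$ form a space $W'$ of dimension $n-k$. For a standard normal $g'\in\mathbb R^n$, let $\xi\in W'$ minimize $\|g'-A^T\xi\|$. The residual has norm at most $2\sqrt k$.

Given $A_R$, the vector $\xi$ is centered normal. Each variance $\operatorname{Var}\xi_i$ is bounded by the reciprocal of a $\chi^2_{k+1}$ variable, and hence by $2/k$. By Šidák's inequality and (2.3), the set of $g'$ for which

$$|\xi_i|\le\frac{2u_i^*}{\gamma\delta\sqrt k}\qquad(i\in R\setminus I)\tag{5.2}$$

has Gaussian measure at least

$$\exp\Big(-C\sum_{i\in R\setminus I}\exp\big(-u_i^*/(\gamma\delta)\big)\Big)\ge\exp(-Ck).$$

By Gaussian concentration, $g'$ is within $C\sqrt k$ of that set. Hence it is within $C\sqrt k$ of $A^T\xi$ for some $\xi\in W'$ satisfying (5.2). Thus

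$$\max_{x\in X}|g'^Tx|\le C\delta\sqrt k+\frac{4n\varepsilon}{\gamma\delta\sqrt k}\le C\delta\sqrt{\gamma n\delta},$$

with $C$ independent of $\gamma$.

An $\varepsilon$-optimal point also satisfies $A_Nx\le\sigma+\varepsilon\mathbf 1$. Apply (5.1) with $G=A_N$, with $\Xi$ the set of nonnegative unit vectors, and with $\psi=-\xi^T(\sigma+2\varepsilon\mathbf 1)$. An $\varepsilon$-optimal point of $X$ makes the left-hand minimum negative.

At least $cn\delta$ indices have $\sigma_i\le\delta$ and $g_i\ge3$. The right-hand minimum is therefore at least

$$\|(\delta g-\sigma-2\varepsilon\mathbf 1)_+\|-C\delta\sqrt{\gamma n\delta}\ \ge\ (c-C\sqrt\gamma)\,\delta\sqrt{n\delta}.$$

This is positive for small $\gamma$. Hence $\Delta(\gamma^2\delta^3)<\delta$.

*Lower bound.* Now let $I=\{i\in R:u_i^*\le\delta\}$ and $k=|I|\sim2n\delta/\pi$. Let $Y$ be the space of vectors of $W$ that are constant on $R\setminus I$. For $h\in Y$, the equation $\langle h,u^*\rangle=0$ shows that this constant has modulus at most

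$$2\delta\sqrt k\,\|h_I\|/n.\tag{5.3}$$

Consequently $h\mapsto h_{I\cup N}$ is a bijection of $Y$ onto $\mathbb R^{I\cup N}$ that changes norms by a factor $1+o(1)$.

The space $\{x:Ax\in Y\}$ has dimension $k$ and depends only on the component of $A$ orthogonal to $Y$. In an orthonormal basis of this space, $A$ therefore acts as a matrix $[g^0,G']$ whose $k$ columns are independent standard normal vectors of $Y$. Let

$$\mathcal C=\{h\in Y:\ -1\le h_i\le0\ (i\in I),\quad|h_i|\le\sigma_i\ (i\in N)\}.$$

We claim that $\gamma\delta g^0+G'x'\in\mathcal C$ for some $x'$ with $\|x'\|\le2\gamma\delta$. If not, separation gives a unit vector $\xi\in Y$ with

$$\max_{\|x'\|=2\gamma\delta}\xi^TG'x'+\gamma\delta\,\xi^Tg^0-\min_{h\in\mathcal C}\xi^Th<0 .$$

Apply (5.1) to $G'^T$, conditionally on $g^0$. The probability of this event is at most twice the probability that

$$2\gamma\delta\|g'\|\le\operatorname{dist}(sg,\mathcal C),\qquad s=\sqrt5\,\gamma\delta,\tag{5.4}$$

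where $g'$ and $g$ are standard normal in $\mathbb R^{k-1}$ and $Y$. Working coordinatewise on $I\cup N$ and using (2.3), we find for small $\gamma$ that

$$E\operatorname{dist}(sg,\mathcal C)^2\le(1+o(1))\,s^2\,(k/2+Cns)\le3\gamma^2\delta^2k .$$

The square of the left side of (5.4) concentrates at $4\gamma^2\delta^2k$. By Gaussian concentration (5.4) is negligible, and the claim follows.

The resulting point $x$ satisfies $\gamma\delta\le\|x\|\le\sqrt5\,\gamma\delta$. Its residuals on $I\cup N$ have modulus at most one. The rows $I$ of $[g^0,G']$ form a matrix of norm at most $C\sqrt k$, so $\|h_I\|\le C\sqrt k\,\delta$. By (5.3), the remaining residuals have modulus at most $1+C\delta^3$. Hence $\Delta(C\delta^3)\ge\gamma\delta$. □

## 6 Conclusions.

For the Gaussian planted problems (G1)–(G4), the final linear piece of the penalty path ends at a parameter of order $n^{-1/2}$. From slightly above that level up to $t=o(n)$, the primal error, the multiplier error and the number of misidentified equations all follow the power $t^{2/3}$, with explicit constants. On this range $t$ must be divided by about $2\sqrt2$ to halve the number of misidentified equations. The objective itself grows cubically in its flattest directions at the corresponding distances.

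The analysis does not give the asymptotic error in the window between $n^{-1/2}$ and $n^{-1/2}(\log n)^{3/2}$, and it gives no bound on the number of Newton steps. It also relies on normal entries and on the planted solution. Whether the exponents persist for the uniform entries used in [13], or for a right-hand side independent of $A$, is left open.
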